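# Beating the Greedy Bound for Adaptive Submodular Optimization under Matching and Partition Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golovin and Krause proved that the adaptive greedy policy is a $1/(p+1)$-approximation for maximizing an adaptive monotone submodular function over a $p$-independence system. Their analysis is tight already for $p$ partition matroids, and for matchings when $p=2$. We show that under these constraints the bound can be beaten for every $p\ge2$. We give a randomized policy with ratio $(1+c/p^3)/(p+1)$, for a very small absolute constant $c>0$. It applies to intersections of $p$ partition or transversal matroids and to degree constraints in hypergraphs of rank $p$. Item states may be correlated, and the policy needs only the marginal benefits that the greedy policy uses. In particular, it improves the $1/3$ guarantee for adaptive match-making.

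## 1. Introduction

In adaptive optimization, items are picked one at a time and each pick reveals information that can guide later ones. Adaptive submodularity [1] is the diminishing-returns condition for this setting. Golovin and Krause [2] showed that under this condition the greedy policy earns a $1/(p+1)$ fraction of the optimum over any $p$-independence system, which extends the classical bound of Fisher, Nemhauser and Wolsey [3].

Without adaptivity, this bound has been surpassed. For $p\ge2$, local search achieves $1/(p+\delta)$ under $p$ matroids [4] and under degree constraints [5]. Recent work of Feldman and Ward [6] and of Singer and Thiery [7] brings the ratio to $(2-o(1))/p$. These algorithms discard items, which a policy cannot do. For independent item states, one can use relaxations and adaptivity gaps [8, 9, 10]. For general adaptive submodular objectives and $p\ge2$, we know of no earlier guarantee above $1/(p+1)$, even for bipartite matchings.

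In this article we obtain one (Theorem 5). It holds whenever feasibility means that each item can be assigned its own bundle of at most $p$ resources. This class contains the standard worst cases for the greedy policy and the application in [2]. It does not contain all intersections of $p$ matroids, and the gain is numerically tiny. When all capacities are large, a simpler policy gains much more (Theorem 13).

Our policy builds on Residual Random Greedy [11]. The closest analyses are those that beat $1/2$ for one matroid and a deterministic objective [12, 13, 14]. From Korula et al. [12] we take the distinction between reducing the value of an optimal item before and after it becomes unavailable. From Buchbinder et al. [13] we take the plan of finding a second good solution in the space left late in a run. Their arguments apply submodularity to subsets of solutions. That step is not available here, because a subset of a policy's output need not be the output of any policy. We instead couple two executions so that they mostly avoid each other, each keeps its distribution, and together they form a single policy. The aim resembles that of avoidance couplings of random walks [15]. Our construction iterates a martingale change of measure in the manner of Doob.

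## 2. Background

We describe the constraints, then the objective, and then a basic inequality for comparing policies.

### 2.1. Assignment systems

**Definition 1 ($p$-assignment system).** *Let $E$ be a finite set of items and $V$ a finite set of resources. An* option *consists of an item and a nonempty* bundle *of at most $p$ resources. Given a set $H$ of options, a set of items is* independent *if one can choose an option in $H$ for each of its items so that the bundles are pairwise disjoint.*

An intersection of $p$ transversal matroids is of this form: a bundle consists of one neighbor of the item in each of $p$ disjoint presentations. Partition matroids are a special case. So are degree constraints in a hypergraph of rank $p$: a vertex of capacity $d(v)$ becomes $d(v)$ resources, and a bundle contains one copy of each vertex of the edge. For fixed $p$, the set $H$ has polynomial size in these examples.

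Every such system is a $p$-independence system. Indeed, take two maximal independent subsets of a set, and choose their assignments to agree on as many items as possible. Every bundle of one then meets a bundle of the other, so their sizes differ by a factor of at most $p$.

The greedy bound is tight in this class. Give item $a$ the bundle $\{v_1,\dots,v_p\}$, give item $o_i$ the bundle $\{v_i\}$ for $0\le i\le p$, and let
$$f(S)=|S\cap\{o_1,\dots,o_p\}|+\min\{1,|S\cap\{a,o_0\}|\}.$$
Greedy may start with $a$ and earn $1$, whereas the optimum is $p+1$.

By padding with resources private to each item, we assume that every bundle has exactly $p$ resources. We identify an option with its bundle in set operations, and with its item when evaluating the objective. For $x\in\mathbb R_{\ge0}^H$ write
$$x(v)=\sum_{a\ni v}x(a),\qquad x(v,v')=\sum_{a\ni v,v'}x(a),\qquad x[b]=\sum_{a:\,a\cap b\neq\emptyset}x(a).$$
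We call $x$ a *fractional matching* if $x(v)\le1$ for all $v$. The *overlap* of $b$ with $x$ is
$$D(b,x)=\sum_a x(a)\,(|a\cap b|-1)^+=\sum_{v\in b}x(v)-x[b]. \qquad (1)$$

### 2.2. Adaptive submodularity

A random *realization* $\Phi:E\to O$ gives each item a state from a finite set $O$. Picking $e$ reveals $\Phi(e)$. The objective is $f:2^E\times O^E\to\mathbb R_{\ge0}$, and $f_{\rm avg}(\pi)$ is the expected value of the set picked by a policy $\pi$. A policy is *feasible* if this set is always independent. For observations $\Psi$ on a set $X$ of items, let
$$\Delta(e\mid\Psi)=\mathbb E\big[f(X\cup\{e\},\Phi)-f(X,\Phi)\ \big|\ \Phi|_X=\Psi\big].$$

**Definition 2 (Adaptive monotone submodular [1]).** *The function $f$ is* adaptive monotone submodular *if $0\le\Delta(e\mid\Psi')\le\Delta(e\mid\Psi)$ for all items $e$ and all observations $\Psi\subseteq\Psi'$ of positive probability.*

We abbreviate $\Delta(e\mid\Phi|_X)$ to $\Delta(e\mid X)$.

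### 2.3. Comparing policies

A *run* is the output $X$ of a procedure that picks items using only the states it has observed and randomness independent of $\Phi$. A run need not be feasible, and it may repeat an item at zero benefit. Let $F(X)=\mathbb E[f(X,\Phi)-f(\emptyset,\Phi)]$, and write $F(\pi)$ for the value of the run of $\pi$. A history of the procedure is equally likely under all realizations consistent with its observations. Hence $F(X)$ is the expected sum of the marginal benefits of its picks.

Fix a deterministic optimal feasible policy $\pi^*$. For each $\Phi$, represent its output by a family $S^*$ of disjoint options. Let $S^*_{<o}$ be the options picked before $o\in S^*$, and define the *value of $o$ given $X$* as
$$u(o\mid X)=\Delta(o\mid X\cup S^*_{<o}).$$
This value is nonincreasing in $X$ and lies between $0$ and $\Delta(o\mid X)$. The next lemma is a form of the policy concatenation argument of [1, 2].

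**Lemma 3.** *We have $\mathbb E\sum_{o\in S^*}u(o\mid\emptyset)=F(\pi^*)$. If a run $Y$ continues a run $X$, then*
$$\mathbb E\sum_{o\in S^*}\big(u(o\mid X)-u(o\mid Y)\big)\le F(Y)-F(X).$$

PROOF. Executing $X$ and then $\pi^*$ from scratch gives $\mathbb E\sum_o u(o\mid X)=F(X\cup S^*)-F(X)$, and likewise for $Y$. Executing $X$, then $\pi^*$, and then the rest of $Y$ gives $F(X\cup S^*)\le F(Y\cup S^*)$. $\square$

## 3. Adaptive Optimization Over Assignment Systems

Our policy samples from an average of nearly optimal fractional matchings, chosen to overlap little. Fix $p\ge2$ and set
$$\eta=10^{-75}/p,\qquad \mu=\eta/(2p),\qquad K=p/\eta .$$

**Definition 4 (Spread greedy policy).** *Suppose the options in $A$ have been picked, and let $w(a)=\Delta(a\mid A)$. A* candidate *is an option with $w(a)>0$ that is disjoint from all options in $A$. Stop if there is no candidate. Otherwise proceed as follows.*

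1. *Let $X^0=0$. In round $r=1,\dots,K$, call $a$* stale *if $D(a,X^{r-1})>\eta$, and* fresh *otherwise. Give weight $w(a)$ to fresh candidates and $(1-2\mu)w(a)$ to stale ones. Let $x^r$ be a maximum-weight fractional matching of candidates, and put $X^r=X^{r-1}+x^r/K$.*
2. *Write $X^K=z+s$, where $z$ is the mass added to options while they were fresh and $s$ is the rest.*
3. *Pick an option with probability proportional to $\rho=(z+(1-\mu)s)/p$, observe its item's state, and repeat.*

Ties are broken deterministically. The stale set only grows during the $K$ rounds, and $x^r$ changes only when that set does. So each pick requires at most $|H|+1$ linear programs and one evaluation of $\Delta$ per item.

**Theorem 5.** *Let $p\ge2$, and let $f$ be adaptive monotone submodular. On every $p$-assignment system, the spread greedy policy $\pi$ satisfies*
$$f_{\rm avg}(\pi)\ \ge\ \frac{1+c/p^3}{p+1}\ \max_{\text{feasible }\pi^*}f_{\rm avg}(\pi^*),\qquad c=10^{-103}.$$

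The proof occupies the rest of this section. Since $f\ge0$, it suffices to prove the bound for $F$. We may assume $F(\pi^*)>0$ and rescale so that $F(\pi^*)=p$. Define
$$\varepsilon=(p+1)F(\pi)-p.$$
We must show that $\varepsilon\ge c/p^2$.

The idea is as follows. If $\varepsilon$ is small, the policy almost never reduces the value of an optimal option that it has already blocked. We construct a long execution $A$ and a short execution $B$ that fits in the space left by $A$. Little value remains in that space, so $B$ adds almost nothing to $A$. By Lemma 3, $A$ must then make nearly every reduction that $B$ makes. But $A$ blocks some of the affected options before it has had time to reduce them.

### 3.1. A single execution

Let $W$ be the maximum of $w\cdot x$ over fractional matchings $x$ of candidates. It never increases during an execution. Call an option $o$ *exposed* if $z[o]\ge p/2$.

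**Lemma 6.** *Fix a state of the policy. Let $S$ be a family of disjoint options, all disjoint from those picked, and let $0\le u(o)\le w(o)$ for $o\in S$. Then:*

*(a) $\sum_{v'\ne v}z(v,v')^2\le4\eta$ for every resource $v$;*

*(b) $p\,w\cdot\rho\ge(1-2\mu)W$;*

*(c) $\displaystyle p\,w\cdot\rho\ \ge\ \sum_{o\in S}u(o)\rho[o]+\mu\,w\cdot s+\frac\mu4\sum_{o\in S\text{ not exposed}}u(o)$.*

PROOF. (a) The sum equals $\sum_{a,a'\ni v}z(a)z(a')(|a\cap a'|-1)$. If $a$ is fresh in round $r$, then $D(a,X^r)\le\eta+p/K=2\eta$. Split $z$ by rounds and charge each pair to its later member. This bounds the sum by $2\cdot2\eta\,z(v)\le4\eta$.

(b) The average optimum of the $K$ linear programs is $w\cdot z+(1-2\mu)w\cdot s=p\,w\cdot\rho-\mu\,w\cdot s$. Each optimum is at least $(1-2\mu)W$.

(c) Let $x=X^K$. Put $\theta(o)=1-2\mu$ if $D(o,x)>\eta$, and $\theta(o)=1$ otherwise. The candidates in $S$ form a feasible solution in every round, and an option with $\theta(o)=1$ is never stale. Therefore
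$$p\,w\cdot\rho-\mu\,w\cdot s\ge\sum_{o\in S}u(o)\theta(o).$$
By (1), $x[o]/p\le1-D(o,x)/p\le\theta(o)$. Since $p\rho=(1-\mu)x+\mu z$, we get $\theta(o)-\rho[o]\ge\mu(\theta(o)-z[o]/p)\ge0$. If $o$ is not exposed, this is at least $\mu(1/2-2\mu)\ge\mu/4$. $\square$

The following parameters are used only in the analysis:
$$T=40,\qquad \Lambda=\exp(1.1T),\qquad R=\lceil2\exp(1.1T/p)\rceil,\qquad \tau=\frac1{50R}.$$
We have $1/100\ge\tau\ge\exp(-44/p)/150>10^{-12}$. Using $\exp(40-48/p)\ge\exp(16)>5.4\cdot10^6$ and $\Lambda^3<2.2\cdot10^{57}$, we obtain
$$0.3\exp(-(1+1/p)T)\le\frac{\tau^2}{800},\qquad 10pT\Lambda^3\eta\le\frac{\tau}{800}. \qquad (2)$$
The first inequality is where $p\ge2$ is essential.

Let $N\ge100\Lambda|H|$ be a multiple of $500R$, and put $J=TN$ and $m=\tau N$. We slow the policy down without changing its output distribution. In one *step*, the *outcome* is

- option $a$, labeled fresh, with probability $z(a)/(pN)$;
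- option $a$, labeled stale, with probability $(1-\mu)s(a)/(pN)$;
- the idle outcome $\bot$ otherwise.

After the policy stops, $z=s=0$ and all steps are idle. A step uses a given resource with probability at most $1/(pN)$, and so meets a given option with probability at most $1/N$.

Let $A_j$ denote the first $j$ outcomes. Let $g_j=F(A_j)$, and let $W_j$ be the value of $W$ after step $j$. An option $o\in S^*$ is *free* until a picked option meets it, and *blocked* from then on. Split the expected total reduction $\mathbb E\sum_o(u(o\mid A_{j-1})-u(o\mid A_j))$ as $k_j+k_j'$. Here $k_j$ comes from options that are free after step $j$, and $k_j'$ comes from the others. Finally, let $n_j$ be the expected sum of $u(o\mid A_{j-1})$ over options that are free and not exposed just before step $j$.

**Lemma 7.** *We have $\varepsilon\ge0$, and:*

*(a) $\sum_jk_j'\le\varepsilon$, and $g_j-\varepsilon\le\sum_{i\le j}k_i\le g_j$ for all $j$;*

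*(b) the expected total benefit of stale outcomes is at most $2\varepsilon/\eta$, and $\sum_jn_j/N\le8p\varepsilon/\eta$;*

*(c) $g_j\le j/N+\varepsilon$ for all $j$, and $g_m\ge\tau/2$;*

*(d) $\mathbb E[W_J]/p\le15\exp(-(1+1/p)T)+2\varepsilon$.*

PROOF. Let $\gamma_j=g_j-g_{j-1}$, which equals $\mathbb E[w\cdot\rho]/N$ at step $j$. Let $U_j$ be the expected sum of $u(o\mid A_j)$ over options free after step $j$. Let $\ell_j$ be the expected sum of $u(o\mid A_{j-1})$ over options that become blocked in step $j$. Then $U_0=p$ and $U_{j-1}-U_j=\ell_j+k_j$. The policy stops almost surely, at which point every free option has value zero. So $U_j\to0$, and
$$\varepsilon=\sum_{j\ge1}\big[(p\gamma_j-\ell_j)+(\gamma_j-k_j)\big]. \qquad (3)$$
Given $\Phi$ and $A_{j-1}$, a free option $o$ becomes blocked with probability $\rho[o]/N$. Lemmas 6(c) and 3 therefore give
$$p\gamma_j-\ell_j\ge\frac{\mu\,\mathbb E[w\cdot s]+\mu n_j/4}{N},\qquad \gamma_j-k_j\ge k_j'.$$
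All terms in (3) are thus nonnegative, and (a) follows. So does (b), because stale outcomes contribute at most $\mathbb E[w\cdot s]/(pN)$ in a step. Since $\ell_j\le p/N$, we also get the first part of (c).

The $j$th partial sum of (3) is $U_j-(p-(p+1)g_j)$. Hence $\mathbb E[W_j]\ge U_j\ge p-(p+1)g_j$. By Lemma 6(b), $\gamma_{j+1}\ge(1-2\mu)\mathbb E[W_j]/(pN)$. With $\nu=(1-2\mu)(1+1/p)$, induction yields
$$p-(p+1)g_j\le p\exp(-\nu j/N).$$
At $j=m$ this gives $g_m\ge\tau/2$. It also gives $F(\pi)-g_j\le\exp(-\nu j/N)+\varepsilon$. As $W_j$ is nonincreasing,
$$(1-2\mu)\,\mathbb E[W_J]/p\le g_J-g_{J-N}\le\exp(-\nu(T-1))+\varepsilon .$$
Part (d) follows from $\nu(T-1)\ge(1+1/p)T-2$. $\square$

### 3.2. Two executions that avoid each other

First execute the policy for $J$ steps, with outcomes $A=(a_1,\dots,a_J)$. Let $\alpha_j^0$ be the distribution it uses in step $j$. On the same realization we then generate outcomes $B=(b_1,\dots,b_m)$, and write $B_l$ for the first $l$ of them.

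We maintain distributions $\alpha_j^l$ that describe step $j$ of the first execution conditionally on $B_l$. Each is a function of $A_{j-1}$, $B_l$ and the states of their items. Only histories of positive probability are considered.

To generate $b_l$, let $\beta_l$ be the distribution that the policy would use after history $B_{l-1}$ alone, and let $z_l$ be the corresponding vector $z$. For each outcome $b$ we define multipliers $M_j^l(b)$ for $0\le j\le J$, starting from $M_0^l(b)=1$. The *load* of a resource is
$$L_j^l(v)=\sum_{\text{fresh }b\ni v}z_l(b)M_j^l(b).$$
For $1\le j\le J+1$, call $b$ *$(l,j)$-guarded* if it is fresh and $L_i^l(v)\le R$ for all $v\in b$ and all $i<j$. For such $b$, set
$$M_j^l(b)=M_{j-1}^l(b)\cdot\begin{cases}0&\text{if $a_j$ meets $b$},\\ 1+\alpha_j^{l-1}[b]\,/\,\alpha_j^{l-1}(\bot)&\text{if }a_j=\bot,\\ 1&\text{otherwise.}\end{cases} \qquad (4)$$
Here $\alpha[b]$ is the probability that an outcome drawn from $\alpha$ meets $b$. For every other $b\ne\bot$, set $M_j^l(b)=M_{j-1}^l(b)$. Define $M_j^l(\bot)$ by requiring $\sum_b\beta_l(b)M_j^l(b)=1$.

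Now **draw $b_l=b$ with probability $\beta_l(b)M_J^l(b)$**, and put
$$\alpha_j^l(a)=\alpha_j^{l-1}(a)\,\frac{M_j^l(b_l)\big|_{a_j=a}}{M_{j-1}^l(b_l)}. \qquad (5)$$
The numerator does not depend on the state of $a$. Every draw thus uses only observed states, so $A\cup B$ is a run that continues $A$.

**Lemma 8.** *The construction is well defined, and for $1\le l\le m$:*

*(a) $M_j^l(b)\le\Lambda$ for $b\ne\bot$, and $\mathbb P[b_l=b\mid\Phi,A_j,B_{l-1}]=\beta_l(b)M_j^l(b)$ for all $b$ and $0\le j\le J$.*

*(b) Given $\Phi$, the sequence $B_l$ is distributed as the first $l$ steps of the policy. Given $\Phi$, $B_l$ and $A_{j-1}$, the outcome $a_j$ has distribution $\alpha_j^l$.*

*(c) Let $a\neq\bot$. If $b_l$ is $(l,j)$-guarded and meets $a$, then $\alpha_j^l(a)=0$. Otherwise $\alpha_j^{l-1}(a)\le\alpha_j^l(a)\le(1+2R/N)\,\alpha_j^{l-1}(a)$.*

PROOF. We use induction on $l$, noting that (b) holds for $l=0$. By (c) for smaller indices, each non-idle probability has grown by a factor of at most $\exp(2R\tau)<1.05$. Hence for every resource $v$,
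$$\alpha_j^{l-1}(v)\le\frac{1.05}{pN},\qquad \alpha_j^{l-1}(\bot)\ge0.98. \qquad (6)$$
Each factor in (4) is then at most $1+1.1/N$, so $M_j^l(b)\le\Lambda$ for $b\neq\bot$. By the choice of $N$, we have $\beta_l(\bot)M_j^l(\bot)\ge0.99$. So $b_l$ is drawn from a probability distribution.

The factor in (4) has mean one under $\alpha_j^{l-1}$. Given $\Phi$ and $B_{l-1}$, each $M^l_j(b)$ is therefore a martingale in $j$, including $b=\bot$ by linearity. This proves (a) and shows that (5) is a probability distribution. Given $\Phi$, the probability of $(A,B_l)$ is
$$\prod_{i<l}\beta_i(b_i)\prod_{j\le J}\alpha_j^{l-1}(a_j)\cdot\beta_l(b_l)M_J^l(b_l)=\prod_{i\le l}\beta_i(b_i)\prod_{j\le J}\alpha_j^l(a_j).$$
Summing over $a_J,a_{J-1},\dots$ proves (b).

For $b_l\ne\bot$, part (c) is immediate from (4) and (5). Suppose $b_l=\bot$. The outcome $a_j=a$ raises $\beta_l(\bot)M^l(\bot)$ by the sum of $z_l(b)M_{j-1}^l(b)/(pN)$ over the $(l,j)$-guarded $b$ that meet $a$. Each such $b$ contains a resource of $a$ whose load is at most $R$. The increase therefore lies between $0$ and $R/N$, which proves (c). $\square$

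The next lemma uses the fact that $z_l$ is spread out. A single multiplier can grow to about $\exp(T)$, but a load rarely grows much beyond $\exp(T/p)$.

**Lemma 9.** *For every $l$ and $v$, we have $\mathbb P[\max_jL_j^l(v)>R\mid\Phi,B_{l-1}]\le5T\Lambda^2\eta$.*

PROOF. Condition on $\Phi$ and $B_{l-1}$. Write $L_j=L_j^l(v)$ and $\alpha_j=\alpha_j^{l-1}$. For $a\ne\bot$, let $\xi_j(a)$ be the sum of $z_l(b)M_{j-1}^l(b)$ over the $(l,j)$-guarded $b\ni v$ that meet $a$. By (4), a non-idle outcome $a$ lowers the load by $\xi_j(a)$. The idle outcome raises it by $\sum_{a\ne\bot}\alpha_j(a)\xi_j(a)/\alpha_j(\bot)$.

By (6), the terms with $v\in a$ contribute at most $1.1L_{j-1}/(pN)$ to this rise. To handle the other terms, let $\xi_j'(a)=\xi_j(a)\mathbf 1[v\notin a]$. Define a martingale by $Y_0=0$ and
$$Y_j-Y_{j-1}=\begin{cases}-\xi_j'(a_j)&\text{if }a_j\ne\bot,\\ \sum_{a\neq\bot}\alpha_j(a)\xi_j'(a)/\alpha_j(\bot)&\text{if }a_j=\bot.\end{cases}$$
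Then $L_j\le1+Y_j+\frac{1.1}{pN}\sum_{i<j}L_i$. If $\max_jY_j\le1$, induction gives $L_j\le2(1+1.1/(pN))^j\le R$ for all $j\le J$.

We have $\xi_j'(a)\le\Lambda\sum_{v'\in a\setminus\{v\}}z_l(v,v')$. By Cauchy–Schwarz (twice), (6) and Lemma 6(a), the conditional variance of an increment is at most
$$\frac{\sum_{a\neq\bot}\alpha_j(a)\xi_j'(a)^2}{\alpha_j(\bot)}\le\frac{\Lambda^2p}{0.98}\sum_{v'\ne v}\alpha_j(v')\,z_l(v,v')^2\le\frac{5\Lambda^2\eta}{N}.$$
Kolmogorov's maximal inequality now gives $\mathbb P[\max_jY_j>1]\le5T\Lambda^2\eta$. $\square$

### 3.3. The value added by the second execution

We bound $F(A\cup B)-F(A)$ from both sides. Assume from now on that $\varepsilon\le\tau/100$, since otherwise Theorem 5 already holds.

**Lemma 10.** $F(A\cup B)-F(A)\le\tau^2/400+2\varepsilon/\eta+\varepsilon/25$.

PROOF. The left side is the expected sum of $\Delta(b_l\mid A\cup B_{l-1})$ over non-idle $b_l$. Each term is at most both $\Delta(b_l\mid B_{l-1})$ and $\Delta(b_l\mid A)$. We distinguish three kinds of outcomes.

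*Stale outcomes.* By Lemmas 8(b) and 7(b), these contribute at most $2\varepsilon/\eta$.

*Fresh outcomes that are not $(l,J+1)$-guarded.* Condition on $\Phi$ and $B_{l-1}$. By Lemma 9, a fixed fresh $b$ fails to be guarded with probability at most $5pT\Lambda^2\eta$. Given also $A$, it is drawn with probability at most $\Lambda\beta_l(b)$. Using the bound $\Delta(b\mid B_{l-1})$ and summing over $l$, the contribution is at most $5pT\Lambda^3\eta\,g_m$. Since $g_m\le2\tau$, this is at most $\tau^2/800$ by (2).

*Outcomes that are $(l,J+1)$-guarded.* If such a $b$ has $M_J^l(b)>0$, then it is disjoint from all options in $A$. Restricted to these outcomes, the vector $z_lM_J^l/R$ is a fractional matching. Using the bound $\Delta(b\mid A)$, step $l$ contributes at most $R\,\mathbb E[W_J]/(pN)$. The sum over $l\le m$ is $\mathbb E[W_J]/(50p)$. By Lemma 7(d) and (2), this is at most $\tau^2/800+\varepsilon/25$. $\square$

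**Lemma 11.** $F(A\cup B)-F(A)\ge\tau^2/200-2p\varepsilon/\eta-\varepsilon$.

PROOF. For $o\in S^*$, let $h_j(o)=(u(o\mid A_j)-u(o\mid B))^+$ if $o$ is disjoint from all options in $B$, and let $h_j(o)=0$ otherwise. Unless stated otherwise, "free" and "blocked" refer to the first execution. Define
$$Q_j=\mathbb E\sum_{o\text{ free after step }j}h_j(o),\qquad C_j=\sum_{i\le j}\mathbb E\sum_{o\text{ becomes blocked in step }i}h_{i-1}(o).$$
Put $j_1=m/10$. A decrease in $h_j(o)$ is at most the corresponding decrease in $u(o\mid A_j)$. By Lemmas 3 and 7(a),
$$F(A\cup B)-F(A)\ \ge\ \mathbb E\sum_oh_J(o)\ \ge\ C_{j_1}-\sum_jk_j'\ \ge\ C_{j_1}-\varepsilon. \qquad (7)$$
It remains to show that $C_{j_1}\ge\tau^2/200-2p\varepsilon/\eta$. We may assume $C_{j_1}\le\tau/20$.

*The quantity $Q_j$ stays large.* By Lemma 8(b), $B$ is distributed as an ordinary execution. Given $\Phi$ and $B_l$, an option not met by $B_l$ is also missed by the rest of $B$ with probability at least $1-\tau$. By Lemma 7,
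$$Q_0\ge(1-\tau)\sum_{l\le m}k_l\ge(1-\tau)(\tau/2-\varepsilon)\ge0.4\tau .$$
For $j\le j_1$ we have $\sum_{i\le j}k_i\le g_j\le0.11\tau$, and so
$$Q_j\ge Q_0-C_j-\sum_{i\le j}k_i\ge0.24\tau. \qquad (8)$$

*Conditioning on $B$ rarely protects an exposed option.* Condition on $\Phi$ and $A_{j-1}$. Let $z$ be the vector used by the first execution in step $j$, and fix $o\in S^*$. If $b_l$ is $(l,j)$-guarded and disjoint from $o$, put
$$Z_l=\frac1p\sum_{v\in o}\sum_{v'\in b_l}z(v,v'),$$
and otherwise put $Z_l=0$. By Lemma 8(c), a non-idle outcome loses probability only if a guarded $b_l$ meets it. So whenever $o$ is disjoint from all options in $B$,
$$N\alpha_j^m[o]\ \ge\ z[o]/p-\sum_lZ_l. \qquad (9)$$
Given also $B_{l-1}$, Lemma 8(a) shows that $b_l$ is $(l,j)$-guarded and contains a given resource with probability at most $R/(pN)$. We have $\sum_{v'\ne v}z(v,v')\le p$. When $Z_l\neq0$, Cauchy–Schwarz gives $Z_l^2\le\sum_{v\in o,\,v'\in b_l}z(v,v')^2$. With Lemma 6(a), these facts yield
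$$\mathbb E[Z_l\mid B_{l-1}]\le R/N,\qquad \mathbb E[Z_l^2\mid B_{l-1}]\le4R\eta/N .$$
The conditional means thus sum to at most $1/50$, and the conditional variances to at most $4\eta/50$. Chebyshev's inequality for the centered sum gives $\mathbb P[\sum_lZ_l>1/4]\le2\eta$.

*Combining the two facts.* By Lemma 8(b), $C_j-C_{j-1}$ is the expected sum of $h_{j-1}(o)\,\alpha_j^m[o]$ over options that are free before step $j$. If $h_{j-1}(o)>0$, then (9) gives $\alpha_j^m[o]\ge1/(4N)$, unless $o$ is not exposed or $\sum_lZ_l>1/4$. Now $h_{j-1}(o)\le u(o\mid A_{j-1})$, and the latter is determined by $\Phi$ and $A_{j-1}$. The two exceptions therefore account for at most $n_j+2\eta p$ of $Q_{j-1}$. By (8), for $j\le j_1$,
$$C_j-C_{j-1}\ge\frac{0.24\tau-2\eta p-n_j}{4N}\ge\frac{0.2\tau-n_j}{4N}.$$
Summing over $j\le j_1=\tau N/10$ and applying Lemma 7(b) gives $C_{j_1}\ge\tau^2/200-2p\varepsilon/\eta$. $\square$

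PROOF OF THEOREM 5. Lemmas 10 and 11 give
$$\frac{\tau^2}{400}\le\frac{(2p+2)\varepsilon}{\eta}+1.04\,\varepsilon\le\frac{4p\varepsilon}{\eta}.$$
Hence $\varepsilon\ge\eta\tau^2/(1600p)\ge10^{-103}/p^2$. The theorem follows because $F(\pi)/F(\pi^*)=(1+\varepsilon/p)/(p+1)$. $\square$

## 4. Application to Adaptive Match-Making

In the match-making problem of [2], the items are the edges of a graph of possible dates. Person $v$ accepts at most $d(v)$ dates, and the state of an edge is the feedback from that date. Golovin and Krause obtain a $1/3$-approximation when feedback is independent and the reward is a monotone submodular function of the (date, feedback) pairs. Such objectives are adaptive monotone submodular [2, Theorem 9]. We need only this last property.

**Theorem 12.** *For every adaptive monotone submodular objective and all degree bounds, adaptive match-making admits a $(1/3+10^{-105})$-approximate policy. It runs in polynomial time given access to $\Delta$.*

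PROOF. We may assume $d(v)\le|E|$. Splitting each person into $d(v)$ resources gives a $2$-assignment system with at most $|E|^3$ options. Apply Theorem 5. $\square$

A larger gain is possible when everyone accepts several meetings. We allow meetings of up to $p$ people. The next result transfers continuous greedy [16] to policies. Its dependence on the capacity parallels the non-adaptive bounds of Bansal et al. [17].

**Theorem 13.** *Consider degree constraints in a hypergraph of rank $p$ with all $d(v)\ge d\ge1$, and an adaptive monotone submodular objective. Given access to $\Delta$, there is a polynomial-time policy with ratio at least*
$$\max_{0\le t\le1}\ (1-\mathrm e^{-t})\big(1-p\,(t\,\mathrm e^{1-t})^d\big).$$
*This is $\Omega(p^{-1/d})$, and it tends to $1-1/\mathrm e$ as $d/\log(2p)\to\infty$.*

PROOF. At each state, consider the items that can be added and have positive benefit, and stop if there are none. Maximize $w\cdot x$ over $x\in[0,1]^E$ supported on these items, subject to the *original* bounds $x(v)\le d(v)$. Pick an item with probability proportional to $x$.

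For the analysis, let item $e$ be picked at rate $x(e)$ in continuous time, and let $g(t)$ be the value of $F$ at time $t$. Given $\Phi$, the number of picks at $v$ by time $t\le1$ is dominated by a Poisson variable of mean $d(v)t$. By the Chernoff bound, $v$ is saturated by then with probability at most $q=(t\,\mathrm e^{1-t})^d$.

The optimal items with positive benefit and no saturated vertex form a feasible $x$. Lemma 3 thus gives $g'\ge(1-pq)F(\pi^*)-g$ on $[0,t]$, and integrating proves the bound. For the last two claims, take $t=(2p)^{-1/d}/\mathrm e$ and $t$ close to $1$, respectively. $\square$

## 5. Conclusions

For every $p\ge2$, the ratio $1/(p+1)$ can be exceeded under $p$ partition or transversal matroids and under degree constraints of rank $p$, for all adaptive monotone submodular objectives. We have not optimized the constant, and the best ratio remains unknown even for matchings. We also have not handled intersections of arbitrary matroids. Our proof relies on fixed resources both to measure overlap and to bound loads, and an extension would need a replacement for them.
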